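\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Convergence Proof for Momentum on\\ Variance-Normalized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the nonconvex convergence theorem of Patitucci and Mokhtari for MVN-Grad, an optimizer that divides each gradient by a running standard deviation and then applies momentum. The proof compares two bounds on the inner product of the true gradient with the normalized stochastic gradient. The upper bound holds on every sample path and follows from the mean value theorem. The lower bound holds in conditional expectation, because the running standard deviation is a Euclidean norm and hence Lipschitz in the newest gradient. The argument recovers the full theorem, removes its step-size restriction, and lowers its bias floor from third to fourth order in the noise level. It also extends to the bias-corrected algorithm, at an additive cost of order $(\log T)/T$.
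\end{abstract}

\section{Introduction}

MVN-Grad \cite{PM26} is a variant of Adam \cite{KB15} that takes its normalizer from AdaBelief \cite{Z20} and its order of operations from LaProp \cite{ZWU20}. Patitucci and Mokhtari prove four theorems about it. Three describe special models: symmetric innovations, a single spike, and an idealized low-noise limit. The fourth, \cite[Theorem~3.5]{PM26}, bounds the average squared gradient norm for smooth objectives with bounded stochastic gradients. This general guarantee is our subject. Any proof of it has to deal with two errors.

First, momentum introduces a \emph{lag}. A normalized gradient computed at one point goes on moving the iterate after the iterate has left that point.

Second, normalization introduces a \emph{bias}. The newest stochastic gradient appears in both the numerator and the denominator, so their ratio need not be aligned with the true gradient on average.

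The proof in \cite{PM26}, which is the only one we know, estimates the two errors together. It takes expectations in a descent inequality at an auxiliary point, and so meets the lag, the bias, and their product. Separating them takes three weighted sums, three applications of Young's inequality, and a restriction on the step size. The bias needs a further moment calculation, based on the H\"older continuity of the square root.

\medskip
\noindent\textbf{Contributions.}
We dispose of the lag \emph{before} taking any expectation, so the two errors never interact. We then read the bias off a Lipschitz constant. Each step is one displayed estimate, and no result of \cite{PM26} is used.

\begin{itemize}[leftmargin=*,itemsep=4pt,topsep=2pt]
\item \textbf{A Simpler Proof.} The complete argument (Appendix~\ref{app:main}) uses the mean value theorem, the triangle and Cauchy--Schwarz inequalities, and one completed square.
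\item \textbf{A Stronger Bound.} The result holds for every step size and every $\varepsilon>0$, with explicit constants. The factor $G^3\sigma_\xi^3$ in the bias floor improves to $G^2\min\{\sigma_\xi,G\}^4$ (Theorem~\ref{thm:main}).
\item \textbf{Two Supplements.} The same steps handle the bias corrections, which the analysis in \cite{PM26} leaves out (Proposition~\ref{prop:bc}). We also shorten the proof of the conditional variance identity \cite[Theorem~3.1]{PM26} (Theorem~\ref{thm:var}). Neither supplement is needed for the main proof.
\end{itemize}

\noindent\textbf{Additional related work.}
Like \cite{PM26}, we use the standard auxiliary sequence for the heavy-ball method \cite{GFJ15,YLL16}, and we compare the normalizer with one determined by the past, following \cite{WWB20,AK23}. Appendix~\ref{app:related} gives the sources of these and the other ingredients.

\section{The Algorithm}

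Fix $x_0\in\mathbb R^d$, a step size $\eta>0$, decay rates $\beta_1,\beta_2\in[0,1)$, and $\varepsilon>0$. Set $m_0=s_0=u_0=0$. Given a stochastic gradient $g_t$ of $F$ at $x_{t-1}$, MVN-Grad computes, coordinate by coordinate,
\begin{gather}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2,\qquad
z_t=\frac{g_t}{\sqrt{s_t}+\varepsilon},\label{eq:normalize}\\
u_t=\beta_1u_{t-1}+(1-\beta_1)z_t,\qquad
x_t=x_{t-1}-\eta u_t.\label{eq:momentum}
\end{gather}
Our upper bound comes from \eqref{eq:momentum}, and our lower bound from \eqref{eq:normalize}.

\medskip
\noindent\textbf{Implementation notes.}
The recursion \eqref{eq:normalize}--\eqref{eq:momentum} is exactly the one analyzed in \cite{PM26}, where the theory sets an optional offset in $s_t$ to zero and drops the bias corrections. With those corrections restored, the formulas for $z_t$ and $x_t$ become
\begin{equation}\label{eq:bc}
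z_t=\frac{g_t}{\sqrt{s_t/(1-\beta_2^t)}+\varepsilon},\qquad
x_t=x_{t-1}-\frac{\eta}{1-\beta_1^t}\,u_t.
\end{equation}

\section{Theoretical Guarantees}

We state the convergence theorem first, then compare its two proofs, and finish with the variance identity. All proofs are in Appendix~\ref{app:theory}.

Throughout, $(g_t)$ is adapted to a filtration $(\mathcal F_t)$. We write $\E_{t-1}$ and $\Var_{t-1}$ for the mean and variance given $\mathcal F_{t-1}$. The norm $\|\cdot\|$ is Euclidean, and $F$ is called $L$-smooth if $\nabla F$ is $L$-Lipschitz.

\subsection{General convergence guarantee}

\begin{theorem}\label{thm:main}
Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth with $\Delta_0:=F(x_0)-\inf F<\infty$. Suppose that, almost surely for all $t$ and $i$,
\[
\E_{t-1}[g_t]=\nabla F(x_{t-1}),\qquad \|g_t\|_\infty\le G,\qquad \Var_{t-1}(g_{t,i})\le\sigma_\xi^2 .
\]
Put $D:=2G+\varepsilon$ and $\sigma:=\min\{\sigma_\xi,G\}$. Then for all $\eta,\varepsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $T\ge1$, the iterates \eqref{eq:normalize}--\eqref{eq:momentum} satisfy
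\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{2D\Delta_0}{\eta T}
+\frac{2DL\eta\,dG^2}{(1-\beta_1)\varepsilon^2}
+\frac{\beta_1^2(1-\beta_2)\,dD^2\sigma^4}{\varepsilon^4}.
\end{equation}
In particular, if $\varepsilon\le G$, then with $C_1=6/(1-\beta_1)$ and $C_2=9\beta_1^2$,
\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{C_1G\Delta_0}{\eta T}
+C_1L\eta\,\frac{dG^3}{\varepsilon^2}
+\frac{C_2\,d(1-\beta_2)G^3\sigma_\xi^3}{\varepsilon^4}.
\end{equation}
\end{theorem}

Theorem~3.5 of \cite{PM26} asserts \eqref{eq:original} for some $C_1,C_2$ depending only on $\beta_1$, under the additional hypothesis $\eta\le c(1-\beta_1)^2\varepsilon/(L\beta_1^2)$. It is therefore contained in Theorem~\ref{thm:main}, as is the rate $O(1/\sqrt T)$ obtained by taking $\eta\asymp T^{-1/2}$ and $\beta_2=1-1/T$. The smaller floor in \eqref{eq:main} matters when the noise is low. For mini-batches of size $b$ with $\sigma_\xi^2\propto1/b$, it decays like $b^{-2}$, whereas the floor in \eqref{eq:original} decays like $b^{-3/2}$.

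\medskip
\noindent\textbf{Why the analysis becomes short.}
The second term of \eqref{eq:original} already pays for the worst-case size of $z_t$. The lag is an error of that same order on every sample path, so there is no need to study how it correlates with the normalizer. As for the bias, the map $s\mapsto\sqrt s$ is singular at zero, but the map $g_t\mapsto\sqrt{s_t}$ is $\beta_1\sqrt{1-\beta_2}$-Lipschitz in each coordinate, whatever the past. The covariance of a random variable with a $K$-Lipschitz function of itself is at most $K$ times its variance in absolute value. Thus the bias has order $\sigma^2$, and its square gives the floor.

\medskip
\noindent\textbf{Comparison with the original proof.}
Table~\ref{tab:compare} lists the parts that are removed. There is one trade-off in the constants. Our $C_1$ grows like $(1-\beta_1)^{-1}$, as the statement in \cite{PM26} allows. Tracking constants through the original proof gives a $C_1$ free of $\beta_1$, on a range of step sizes that shrinks like $(1-\beta_1)^2$.

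\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.12\textwidth}p{0.47\textwidth}p{0.31\textwidth}}
\toprule
 & Proof in \cite{PM26} & Present proof\\
\midrule
Lag & Weighted squared gradient mismatch, absorbed by restricting $\eta$ & Mean value theorem on each sample path, for any $\eta$\\[3pt]
Bias & H\"older bound for the square root, expansion of $s_t$, Cauchy--Schwarz, and bounds on the noise and the tracking error & A norm is Lipschitz\\[3pt]
Combination & Three cross terms, three weighted sums, three uses of Young's inequality & No lag--bias interaction; one completed square\\
\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:original}.}
\label{tab:compare}
\end{table}

Because the two halves of the proof are separate, each bias correction affects only one of them.

\begin{proposition}\label{prop:bc}
Under the hypotheses of Theorem~\ref{thm:main}, the bias-corrected iterates \eqref{eq:bc} satisfy
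\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{2D\Delta_0}{\eta T}
+\frac{2DL\eta\,dG^2}{(1-\beta_1)^3\varepsilon^2}
+\frac{\beta_1^2\,dD^2\sigma^4}{(1-\beta_1)\varepsilon^4}
\left(1-\beta_2+\frac{1+\ln T}{T}\right).
\]
\end{proposition}

The new term is of lower order than $1/\sqrt T$, so the same tuning gives the same rate.

\subsection{Conditional variance comparison}

Fix one coordinate and a common state $(m_{t-1},s_{t-1})$. AdaBelief moves along $\Delta_t^{\mathrm{AB}}:=m_t/(\sqrt{s_t}+\varepsilon)$, while MVN-Grad moves along $\Delta_t^{\mathrm{MV}}:=u_t$. The two coincide if $\beta_1=0$, so let $\beta_1>0$.

\begin{theorem}[{\cite[Theorem~3.1]{PM26}}]\label{thm:var}
If the conditional law of $g_t-m_{t-1}$ given $\mathcal F_{t-1}$ is symmetric about zero, then
\[
\Var_{t-1}(\Delta_t^{\mathrm{AB}})-\Var_{t-1}(\Delta_t^{\mathrm{MV}})
=(2\beta_1-\beta_1^2)\,m_{t-1}^2\,\Var_{t-1}\!\left(\frac1{\sqrt{s_t}+\varepsilon}\right)\ge0.
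\]
\end{theorem}

The use of parity here is due to \cite{PM26}. Our only change is to split both updates into even and odd parts at the outset, after which no cross term is left to compute.

\section{Conclusion}

The convergence of MVN-Grad follows from a pathwise inequality for momentum and a Lipschitz estimate for the normalizer. Keeping the two apart shortens the proof, removes the step-size restriction, and lowers the bias floor. Like the original, our bound assumes bounded stochastic gradients and depends polynomially on $1/\varepsilon$. We do not address whether these features can be avoided.

\appendix

\section{Extended related work: proof techniques}\label{app:related}

\paragraph{Momentum.}
The auxiliary sequence $y_t$ below was used by Ghadimi, Feyzmahdavian and Johansson \cite{GFJ15} for convex problems and by Yang, Lin and Li \cite{YLL16} for stochastic nonconvex ones. It is the virtual iterate of \cite{PM26}. Both \cite{YLL16} and \cite{PM26} control the gradient mismatch through its square and restrict the step size. D\'efossez, Bottou, Bach and Usunier \cite{DBBU22} obtain a $(1-\beta_1)^{-1}$ dependence for arbitrary step sizes, for Adam, AdaGrad and SGD. They unroll the momentum and sample the output iterate non-uniformly.

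\paragraph{Correlated normalizers.}
Ward, Wu and Bottou \cite{WWB20} compare the AdaGrad denominator with a surrogate determined by the past, and bound the difference linearly in the noise. Our Lipschitz estimate is a form of that idea, which also underlies \cite{DBBU22}. The surrogate obtained by substituting the true gradient for the stochastic one appears in Attia and Koren \cite{AK23} and in \cite{PM26}. The theorems of \cite{WWB20,DBBU22,AK23} do not cover MVN-Grad: their denominators dominate a multiple of the current gradient, and $\sqrt{s_t}$ need not.

\paragraph{Error floors.}
Zaheer et al.\ \cite{ZRSKK18} bound Adam's denominator below by $\varepsilon$ and obtain convergence up to a noise-dependent floor. Completing the square to turn a bias into a floor of the size of its square is standard for biased SGD; see Ajalloeian and Stich \cite{AS20}.

\section{Theory}\label{app:theory}

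\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof overview.}
We bound $\sum_t\langle\nabla F(x_{t-1}),z_t\rangle$ from above on every sample path and from below in expectation.

\begin{proof}
\textbf{Step 1: Upper bound.}
Let $B:=\sqrt d\,G/\varepsilon$. Then $\|z_t\|\le B$, and so $\|u_t\|\le B$ by averaging. Put $y_t:=x_t-\frac{\beta_1\eta}{1-\beta_1}u_t$. Then $y_0=x_0$, and \eqref{eq:momentum} gives
\[
y_t=x_{t-1}-\frac{\eta}{1-\beta_1}\,u_t=y_{t-1}-\eta z_t .
\]
Thus $y_{t-1}$ and $y_t$ both lie in the ball of radius $\eta B/(1-\beta_1)$ about $x_{t-1}$. By the mean value theorem and $L$-smoothness, for some $p$ in this ball,
\[
F(y_{t-1})-F(y_t)=\eta\langle\nabla F(p),z_t\rangle
\ge\eta\langle\nabla F(x_{t-1}),z_t\rangle-\frac{L\eta^2B^2}{1-\beta_1}.
\]
Summing over $t$ yields
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=1}^T\langle\nabla F(x_{t-1}),z_t\rangle\le\frac{\Delta_0}{\eta T}+\frac{L\eta B^2}{1-\beta_1}.
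\end{equation}

\textbf{Step 2: Lower bound.}
Fix $t$ and a coordinate $i$, and drop the index $i$. Given $\mathcal F_{t-1}$, the variable $g_t$ has mean $a:=\nabla_iF(x_{t-1})$ and, as $|g_t|\le G$, variance at most $\sigma^2$. Since $g_t-m_t=\beta_1(g_t-m_{t-1})$, we have $z_t=g_t\,w(g_t)$ for the function
\begin{equation}\label{eq:w}
w(q):=\frac1{\big\|\big(\sqrt{\beta_2s_{t-1}},\ \kappa(q-m_{t-1})\big)\big\|+\varepsilon},
\qquad \kappa:=\beta_1\sqrt{1-\beta_2},
\end{equation}
which is determined by $\mathcal F_{t-1}$. Its denominator is at least $\varepsilon$, and is $\kappa$-Lipschitz by the triangle inequality in $\mathbb R^2$. Hence $w$ is $K$-Lipschitz with $K:=\kappa/\varepsilon^2$. By averaging, $|m_t|\le G$ and $s_t\le4G^2$, so $w(g_t)\ge1/D$. Using $\E_{t-1}[(g_t-a)w(a)]=0$ and then completing the square,
\begin{equation}\label{eq:lower}
\begin{aligned}
\E_{t-1}[a z_t]
&=a^2\,\E_{t-1}[w(g_t)]+a\,\E_{t-1}\big[(g_t-a)\big(w(g_t)-w(a)\big)\big]\\
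&\ge\frac{a^2}{D}-|a|K\sigma^2
\ \ge\ \frac{a^2}{2D}-\frac{DK^2\sigma^4}{2}.
\end{aligned}
\end{equation}

\textbf{Conclude.}
Sum \eqref{eq:lower} over the $d$ coordinates, average over $t$, and take expectations; all the variables involved are bounded. Comparing with \eqref{eq:upper} gives
\[
\frac1{2DT}\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{\Delta_0}{\eta T}+\frac{L\eta B^2}{1-\beta_1}+\frac{dDK^2\sigma^4}{2},
\]
which is \eqref{eq:main}. If $\varepsilon\le G$, then $D\le3G$, and $\sigma^4\le G\sigma_\xi^3$ gives \eqref{eq:original}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bc}}

\begin{proof}
\textbf{Step 1: Upper bound.}
Let $\eta_t:=\eta/(1-\beta_1^t)$ and $\gamma_t:=(1-\beta_1)\sum_{j\ge0}\beta_1^j\eta_{t+j}$. These deterministic numbers lie in $[\eta,\eta/(1-\beta_1)]$ and satisfy $\gamma_t=(1-\beta_1)\eta_t+\beta_1\gamma_{t+1}$. For $y_t:=x_t-\frac{\beta_1\gamma_{t+1}}{1-\beta_1}u_t$ we therefore have $y_0=x_0$ and
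\[
y_t=x_{t-1}-\frac{\gamma_t}{1-\beta_1}\,u_t=y_{t-1}-\gamma_tz_t .
\]
The bounds $\|z_t\|,\|u_t\|\le B$ still hold. The mean value argument above, with $\gamma_t$ in place of $\eta$, gives
\begin{equation}\label{eq:upper-bc}
\sum_{t=1}^T\gamma_t\langle\nabla F(x_{t-1}),z_t\rangle
\le\Delta_0+\frac{LB^2}{1-\beta_1}\sum_{t=1}^T\gamma_t^2
\le\Delta_0+\frac{L\eta^2B^2T}{(1-\beta_1)^3}.
\end{equation}

\textbf{Step 2: Lower bound.}
The norm in \eqref{eq:w} is now divided by $\sqrt{1-\beta_2^t}$. Since $s_0=0$, we have $s_t\le4G^2(1-\beta_2^t)$, so $w(g_t)\ge1/D$ as before. Hence \eqref{eq:lower} holds with $K^2$ replaced by
\[
K_t^2:=\frac{\beta_1^2}{\varepsilon^4}\cdot\frac{1-\beta_2}{1-\beta_2^t}
=\frac{\beta_1^2}{\varepsilon^4}\left(1-\beta_2+\frac{\beta_2^t}{1+\beta_2+\dots+\beta_2^{t-1}}\right)
\le\frac{\beta_1^2}{\varepsilon^4}\left(1-\beta_2+\frac1t\right).
\]

\textbf{Conclude.}
The left side of \eqref{eq:upper-bc} thus has expectation at least
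\[
\frac{\eta}{2D}\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2-\frac{\eta\,dD\sigma^4}{2(1-\beta_1)}\sum_{t=1}^TK_t^2 .
\]
Multiply by $2D/(\eta T)$ and use $\sum_{t\le T}1/t\le1+\ln T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Condition on $\mathcal F_{t-1}$. Put $\zeta:=g_t-m_{t-1}$, $Y:=w(g_t)$ with $w$ as in \eqref{eq:w}, and $Z:=(1-\beta_1)\zeta Y$. Then $0<Y\le1/\varepsilon$, $|Z|\le1/\kappa$, and
\[
\Delta_t^{\mathrm{AB}}=m_{t-1}Y+Z,\qquad
\Delta_t^{\mathrm{MV}}=\beta_1u_{t-1}+(1-\beta_1)m_{t-1}Y+Z.
\]
Since $Y$ is even in $\zeta$ and $Z$ is odd, they are uncorrelated. The two variances therefore differ by $\big(1-(1-\beta_1)^2\big)m_{t-1}^2\Var_{t-1}(Y)$.
\end{proof}

\begin{thebibliography}{ZRSKK18}

\bibitem[AS20]{AS20}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem[AK23]{AK23}
A.~Attia and T.~Koren.
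SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance.
In \emph{ICML}, 2023. arXiv:2302.08783.

\bibitem[DBBU22]{DBBU22}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2003.02395.

\bibitem[GFJ15]{GFJ15}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015.

\bibitem[KB15]{KB15}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015.

\bibitem[PM26]{PM26}
F.~Patitucci and A.~Mokhtari.
Adaptive optimization via momentum on variance-normalized gradients.
arXiv:2602.10204, 2026.

\bibitem[WWB20]{WWB20}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
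\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1806.01811.

\bibitem[YLL16]{YLL16}
T.~Yang, Q.~Lin, and Z.~Li.
Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization.
arXiv:1604.03257, 2016.

\bibitem[ZRSKK18]{ZRSKK18}
M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar.
Adaptive methods for nonconvex optimization.
In \emph{NeurIPS}, 2018.

\bibitem[ZTD+20]{Z20}
J.~Zhuang, T.~Tang, Y.~Ding, S.~Tatikonda, N.~Dvornek, X.~Papademetris, and J.~Duncan.
AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients.
In \emph{NeurIPS}, 2020.

\bibitem[ZWU20]{ZWU20}
L.~Ziyin, Z.~T. Wang, and M.~Ueda.
LaProp: Separating momentum and adaptivity in Adam.
arXiv:2002.04839, 2020.

\end{thebibliography}

\end{document}
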